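\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Rp}{\mathbb{R}^{+}}
\newcommand{\M}{\mathcal{M}_{\mathbb{X}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tm}{\widetilde{\mu}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\Xn}{\mathbf{X}_n}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\crm}{\textsc{crm}}

\title{The posterior law of a normalized tilted completely random measure:\\ a proof by recolouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
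\maketitle

\begin{abstract}
This article gives a short proof of the posterior and conjugacy theorem for normalized tilted completely random measures (Lau (\textit{Bernoulli} \textbf{19} (2013) 2590--2626), James (Preprint (2002))). The Palm and partition calculus behind the existing proofs is replaced by one symmetry. When the points of a Poisson process are coloured uniformly at random, $r$ given points are as likely to receive the colours $(0,\ldots,0)$ as the colours $(1,\ldots,r)$. Beyond this, the proof needs only the construction of the Poisson process and Tonelli's theorem. It uses no Laplace functional, series expansion, truncation or induction. It covers non-homogeneous intensities and every admissible tilt, and it requires neither moments of the jumps nor a density for the total mass.
\end{abstract}

\section{Introduction}

Dividing a completely random measure by its total mass is a classical way to obtain a random probability measure (Ferguson \cite{Ferguson}; Kingman \cite{Kingman75}; Regazzini \textit{et al.} \cite{RLP}). The posterior laws of these priors are described in James \textit{et al.} \cite{JLP}. A larger class, which contains the Poisson--Dirichlet process (Pitman and Yor \cite{PY}), arises when the law of the completely random measure is first tilted by a function of the total mass. Lau \cite{Lau}, Theorem 3.1, shows that this class is structurally conjugate. A sample of size $n$ adds a fixed atom at each distinct observation, and it divides the tilting factor by the $n$th power of the total mass. As Lau acknowledges, a version of the result appears in James \cite{James}, Corollary 5.1.

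The difficulty in the theorem is to find the joint law of the sampled atoms and the rest of the measure. Lau takes this from James \cite{James}, Lemma 2.2. That lemma is proved by an exponential change of measure, an induction on conditional Laplace functionals and a second induction over partitions (Lemma 2.1 and Propositions 2.1 and 2.2 there). The shortest existing route that we know is the Palm argument indicated, for homogeneous intensities, in Pitman \cite{Pitman}, Lemma 5. One writes the likelihood as a sum over distinct atoms and applies the multivariate form of the equation of Mecke \cite{Mecke}. The work then lies in that equation. Its standard proof rearranges a Poisson series when the intensity is finite, extends the result to infinite intensity, and proceeds by induction on the number of points (Last and Penrose \cite{LP}, Chapter 4).

We keep the sum over distinct atoms and evaluate it by symmetry. Suppose that the sample has $r$ distinct values. Regard the atoms of the untilted measure as the points of colour $0$ in a larger Poisson process, coloured at random with $0,1,\ldots,r$. Changing the colours of the $r$ selected atoms from $(0,\ldots,0)$ to $(1,\ldots,r)$ leaves the expectation unchanged. After the change, the selected atoms belong to $r$ independent processes, and the unselected atoms form the \emph{whole} of colour $0$. This is the structure that the theorem asserts: independent jumps, added to an independent copy of the original completely random measure. The argument is the same for every $r$ and applies directly to infinite intensities.

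Section \ref{sec:construction} sets up the priors. Section \ref{sec:posterior} states the posterior theorem and two consequences, and discusses the sources of the method. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix, where Section \ref{app:main} is the entire proof of the main theorem.

\section{Construction of the tilted random probability measures}\label{sec:construction}

Let $\X$ be a Polish space, let $\Rp=(0,\infty)$ and put $\mathbb{S}=\X\times\Rp$. Let $\M$ be the space of finite measures on $\X$, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(B)$. Consider a Poisson process $N$ on $\mathbb{S}$ with intensity $\nu(\dd x,\dd s)=\eta(\dd x)\rho_x(\dd s)$, where $\eta$ is a non-atomic probability measure and $\rho$ is a kernel. The completely random measure (\crm) with intensity $\nu$ and its total mass are
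\[
\tm(B)=\int_{\Rp}s\,N(B,\dd s),\qquad T=\tm(\X).
\]
As in Lau \cite{Lau}, we assume that $0<T<\infty$ almost surely. Equivalently (Kingman \cite{Kingman93}, Section 3.2),
\begin{equation}\label{eq:levy}
\nu(\mathbb{S})=\infty,\qquad \int_{\mathbb{S}}\min\{1,s\}\,\nu(\dd x,\dd s)<\infty .
\end{equation}
After changing $\rho$ on an $\eta$-null set, we have $\int\min\{1,s\}\rho_x(\dd s)<\infty$ for every $x$. For $a\geq0$ and integers $m\geq1$, write
\[
\psi(a)=\int_{\mathbb{S}}(1-\e^{-as})\,\nu(\dd x,\dd s),\qquad
\tau_{m,x}(a)=\int_{\Rp}s^m\e^{-as}\rho_x(\dd s).
\]
Both are finite when $a>0$.

\begin{definition}
Let $Q$ be a measure on $\M\setminus\{0\}$, and let $h\geq0$ be a Borel function on $\Rp$ such that $c=\int h(\mu(\X))\,Q(\dd\mu)$ is positive and finite. The \emph{tilt of $Q$ by $h$} is the probability measure $c^{-1}h(\mu(\X))\,Q(\dd\mu)$.
\end{definition}

\begin{definition}\label{def:prior}
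Let $0<E[h(T)]<\infty$. A \emph{tilted} \crm{} $\tm_t$ is a random measure whose law is the tilt by $h$ of the law of $\tm$. The \emph{normalized tilted} \crm{} is $\tG_t=\tm_t/\tm_t(\X)$.
\end{definition}

Adding independent jumps at finitely many fixed locations to $\tm$ preserves the independence of the masses of disjoint sets. The sum is therefore again a \crm, and we use the same terms for its tilts.

We recall how a Poisson process with a non-atomic $\sigma$-finite intensity $\lambda$ is constructed (Kingman \cite{Kingman93}, Section 2.5). Divide the space into countably many pieces of finite measure. Independently in each piece $B$ with $\lambda(B)>0$, place a Poisson$(\lambda(B))$ number of independent points with law $\lambda(\cdot\cap B)/\lambda(B)$. If $\lambda$ is a positive multiple of $\nu$, the points can be listed in an infinite sequence. Their locations in $\X$ are almost surely distinct, since $\eta$ is non-atomic. The construction also gives the colouring property (Kingman \cite{Kingman93}, Sections 5.1 and 5.2).

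\begin{quote}
\textbf{Colouring.} Give each point $z$, independently, the colour $j\in\{0,\ldots,r\}$ with probability $\pi_j(z)$. Then the colour classes are independent Poisson processes with intensities $\pi_j(z)\lambda(\dd z)$.
\end{quote}

\noindent Indeed, the coloured points are exactly what the construction produces from the measure $\pi_j(z)\lambda(\dd z)$ on $\mathbb{S}\times\{0,\ldots,r\}$, and different colours occupy disjoint subsets of that space.

\section{Posterior analysis of the normalized tilted random measure}\label{sec:posterior}

Following Lau \cite{Lau}, write the tilt as
\begin{equation}\label{eq:h}
h(t)=h'(t)\,t^{-q},\qquad q\geq0,
\end{equation}
where $h'$ is a Borel function (the prime is not a derivative). Given $\tm_t$, let $\Xn=(X_1,\ldots,X_n)$ consist of $n\geq1$ independent draws from $\tG_t$. The ties in the sample define a partition $\bp_n$ of $\{1,\ldots,n\}$. Let $r$ be the number of its cells, which we order by their least elements. Let $n_k$ be the size of the $k$th cell and $Y_k$ the value observed on it, and put $\mathbf{Y}=(Y_1,\ldots,Y_r)$. Then $\Xn$ and $(\bp_n,\mathbf{Y})$ determine each other.

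\subsection{The posterior law and conjugacy}

Let $\tm_t^{(\Xn)}$ and $\tG_t^{(\Xn)}$ denote random measures having the conditional laws of $\tm_t$ and $\tG_t$ given $\Xn$. For a partition $\bp$ with cell sizes $n_1,\ldots,n_r$ and for $\by\in\X^r$, define a possibly infinite measure on $\M$ by
\begin{equation}\label{eq:Q}
Q_{\bp,\by}(A)=\int_{(\Rp)^r}\mathbb{P}\Bigl(\tm+\sum_{k=1}^r s_k\delta_{y_k}\in A\Bigr)\prod_{k=1}^r s_k^{n_k}\rho_{y_k}(\dd s_k).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\tG_t$ be a normalized tilted \crm{} (Definition \ref{def:prior}) with $h$ as in \eqref{eq:h}. For almost every sample, the law of $\tm_t^{(\Xn)}$ is the tilt of $Q_{\bp_n,\mathbf{Y}}$ by $h'(t)\,t^{-(n+q)}$, and
\[
\tG_t^{(\Xn)}\overset{d}{=}\tm_t^{(\Xn)}\big/\tm_t^{(\Xn)}(\X).
\]
In particular, when $\tau_{n_k,Y_k}(0)<\infty$ for $k=1,\ldots,r$, the following hold with $\Xn$ fixed.
\begin{enumerate}
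\item The law of $\tm_t^{(\Xn)}$ is
\[
\mathcal{P}_{\tm_t}^{(\Xn)}(\dd\mu)=
\frac{h'(\mu(\X))\,\mu(\X)^{-(n+q)}}
{E\bigl[h'(\tm^{(\Xn)}(\X))\,\tm^{(\Xn)}(\X)^{-(n+q)}\bigr]}\,
\mathcal{P}_{\tm}^{(\Xn)}(\dd\mu).
\]
\item Here $\mathcal{P}_{\tm}^{(\Xn)}$ is the law of the \crm{}
\[
\tm^{(\Xn)}=\tm+\sum_{k=1}^rJ_k\delta_{Y_k},
\]
in which $\tm$ has the original intensity $\nu$.
\item The jump $J_k$ has law $s^{n_k}\rho_{Y_k}(\dd s)/\tau_{n_k,Y_k}(0)$.
\item The random elements $\tm,J_1,\ldots,J_r$ in statement 2 are mutually independent.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The identity for $\tG_t^{(\Xn)}$ and statements 1--4 make up Theorem 3.1 of Lau \cite{Lau}. The finiteness of $\tau_{n_k,Y_k}(0)$ is implicit there, because statement 3 has no meaning without it. The description through $Q_{\bp_n,\mathbf{Y}}$ needs no such condition. Lau's statement 2 calls $\tm^{(\Xn)}$ a normalized tilted \crm, but its formula and its proof describe the \crm{} given above.
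\end{remark}

\begin{remark}\label{rem:credit}
The identity established in Step 2 of the proof is the multivariate Mecke equation, written for $\tm$. That identity is classical, and Steps 1 and 3 are the usual ones. Our contribution is the recolouring proof of Step 2, for which we know no earlier source. Two known ideas are close to it. Splitting an index set at random is a familiar way to decouple sums over distinct indices (Bourgain and Tzafriri \cite{BT}; de la Pe\~na and Gin\'e \cite{DG}). Also, Nehring \cite{Nehring} connects splitting with the Mecke formula, by deducing from Mecke's characterization of the Poisson process the splitting characterization of Fichtner \cite{Fichtner}.
\end{remark}

\subsection{Exponential tilting and the augmented posterior law}

For $a>0$, let $\mathcal{P}_a^{(\Xn)}$ be the law of the \crm{}
\begin{equation}\label{eq:Pa}
\tm^{[a]}+\sum_{k=1}^rJ_k^{[a]}\delta_{Y_k}.
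\end{equation}
Here $\tm^{[a]}$ is a \crm{} with intensity $\e^{-as}\nu(\dd x,\dd s)$, the jump $J_k^{[a]}$ has law $s^{n_k}\e^{-as}\rho_{Y_k}(\dd s)/\tau_{n_k,Y_k}(a)$, and these $r+1$ random elements are independent. The next statement shows that the posterior is a tilted \crm{} even when $\tau_{n_k,Y_k}(0)=\infty$.

\begin{proposition}\label{prop:a}
In the setting of Theorem \ref{thm:main}, for almost every sample and every $a>0$,
\begin{equation}\label{eq:exp}
\e^{-a\mu(\X)}Q_{\bp_n,\mathbf{Y}}(\dd\mu)
=\e^{-\psi(a)}\Bigl(\prod_{k=1}^r\tau_{n_k,Y_k}(a)\Bigr)\mathcal{P}_a^{(\Xn)}(\dd\mu).
\end{equation}
Hence the law of $\tm_t^{(\Xn)}$ is the tilt of $\mathcal{P}_a^{(\Xn)}$ by $\e^{at}h'(t)\,t^{-(n+q)}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

The augmented description in Lau \cite{Lau}, Theorem 3.2, follows as well. It uses the latent variable of James \cite{James} and James \textit{et al.} \cite{JLP}. Given $(\tm_t,\Xn)$, let $U_n$ have the gamma distribution with shape $n+q$ and rate $\tm_t(\X)$.

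\begin{theorem}\label{thm:aug}
Let $\tG_t$ be a normalized tilted \crm{} with $h(t)=\e^{-\gamma t}t^{-q}$, where $\gamma,q\geq0$.
\begin{enumerate}
\item Given $U_n$ and $\Xn$, the measure $\tm_t$ is distributed as the \crm{} \eqref{eq:Pa} with $a=\gamma+U_n$, and $\tG_t$ is distributed as its normalization.
\item Given $\Xn$, the variable $U_n$ has density proportional to
\[
u^{n+q-1}\e^{-\psi(\gamma+u)}\prod_{k=1}^r\tau_{n_k,Y_k}(\gamma+u),\qquad u>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:aug}.
\end{proof}

\begin{remark}
The exponential change of measure behind \eqref{eq:exp} is standard (James \cite{James}, Lemma 2.1). We derive it by thinning, in the way that Broderick \textit{et al.} \cite{BWJ}, Theorem 3.1, treat the unobserved atoms for likelihoods that act on each atom separately. It plays no part in the proof of Theorem \ref{thm:main}.
\end{remark}

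\section{The tilted generalized gamma process}\label{sec:example}

Take $\rho_x(\dd s)=\theta s^{-1-\alpha}\e^{-bs}\,\dd s/\Gamma(1-\alpha)$ with $0<\alpha<1$, $\theta>0$ and $b\geq0$. For $a+b>0$,
\[
\psi(a)=\frac{\theta}{\alpha}\bigl[(a+b)^\alpha-b^\alpha\bigr],\qquad
\tau_{m,x}(a)=\frac{\theta\,\Gamma(m-\alpha)}{\Gamma(1-\alpha)}(a+b)^{\alpha-m}.
\]
If $b>0$, statements 1--4 of Theorem \ref{thm:main} apply, and $J_k$ is gamma with shape $n_k-\alpha$ and rate $b$.

The choice $b=0$ and $h(t)=t^{-q}$ gives the Poisson--Dirichlet process with parameters $(\alpha,q)$. Now $\tau_{m,x}(0)=\infty$ for every $m$, so the jump laws in statement 3 do not exist. The first assertion of Theorem \ref{thm:main} still applies. By Proposition \ref{prop:a} with $a=1$, the posterior of $\tm_t$ is obtained as follows. Take a generalized gamma process with $b=1$, add at each $Y_k$ an independent gamma jump with shape $n_k-\alpha$ and rate $1$, and tilt the law of the sum by $\e^{t}t^{-(n+q)}$.

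\section{Conclusion}\label{sec:conclusion}

The conjugacy of normalized tilted \crm s reduces to the fact that two colour patterns are equally likely. This one equality explains both why the unsampled part keeps its original law before tilting and why the jumps at the observations are independent. Neither the form of $h$ nor the dependence of $\rho_x$ on $x$ enters the argument.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a partition $\bp$ with cell sizes $n_1,\ldots,n_r$ and a measurable function $F\geq0$ on $\X^r\times\M$. Put $w(t)=h(t)\,t^{-n}/E[h(T)]$. For $\bz=((y_1,s_1),\ldots,(y_r,s_r))\in\mathbb{S}^r$ and $\mu\in\M$, put
\[
g(\bz,\mu)=F\Bigl(\by,\mu+\sum_{k=1}^rs_k\delta_{y_k}\Bigr)\,
w\Bigl(\mu(\X)+\sum_{k=1}^rs_k\Bigr)\prod_{k=1}^rs_k^{n_k}.
\]
All terms below are non-negative, so sums, integrals and expectations may be interchanged.

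\medskip\noindent\textit{Step 1: the likelihood.}
The sample has partition $\bp$ exactly when its $r$ cells fall on $r$ distinct atoms. For a measure of total mass $t$, a given ordered choice of atoms with masses $s_1,\ldots,s_r$ has probability $t^{-n}\prod_ks_k^{n_k}$. By Definition \ref{def:prior},
\begin{equation}\label{eq:sum}
E\bigl[F(\mathbf{Y},\tm_t);\,\bp_n=\bp\bigr]
=E\sum_{\bz}g\Bigl(\bz,\tm-\sum_{k=1}^rs_k\delta_{y_k}\Bigr),
\end{equation}
where $\bz$ runs over the $r$-tuples of distinct points of $N$.

\medskip\noindent\textit{Step 2: recolouring.}
Let $Z_i=(V_i,W_i)$, $i\geq1$, be the points of a Poisson process on $\mathbb{S}$ with intensity $(r+1)\nu$. Give them independent colours $c_i$, uniform on $\{0,\ldots,r\}$ and independent of the points. The colour classes $N_0,\ldots,N_r$ are independent copies of $N$. In particular, $\tm_0=\sum_{i:\,c_i=0}W_i\delta_{V_i}$ is a copy of $\tm$.

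Fix a tuple $\bi=(i_1,\ldots,i_r)$ of distinct positive integers. Write $Z_\bi=(Z_{i_1},\ldots,Z_{i_r})$, $c_\bi=(c_{i_1},\ldots,c_{i_r})$ and
\[
R_\bi=\sum_{l\notin\{i_1,\ldots,i_r\}:\ c_l=0}W_l\delta_{V_l}.
\]
The pair $(Z_\bi,R_\bi)$ is determined by the points and the colours outside $\bi$. It is therefore independent of $c_\bi$, which is uniform on $\{0,\ldots,r\}^r$. Hence
\begin{equation}\label{eq:swap}
E\bigl[g(Z_\bi,R_\bi);\,c_\bi=(0,\ldots,0)\bigr]
=E\bigl[g(Z_\bi,R_\bi);\,c_\bi=(1,\ldots,r)\bigr].
\end{equation}

Sum \eqref{eq:swap} over $\bi$. On the left, $Z_\bi$ runs over the tuples of distinct points of $N_0$, and $R_\bi$ is $\tm_0$ with those atoms removed. So the left side sums to \eqref{eq:sum}. On the right, $Z_\bi$ runs over all choices of one point from each of $N_1,\ldots,N_r$, and $R_\bi=\tm_0$ because no chosen point has colour $0$. Thus
\begin{equation}\label{eq:decoupled}
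\begin{split}
E\bigl[F(\mathbf{Y},\tm_t);\,\bp_n=\bp\bigr]
&=E\int g(\bz,\tm_0)\,N_1(\dd z_1)\cdots N_r(\dd z_r)\\
&=\int E[g(\bz,\tm)]\,\nu(\dd z_1)\cdots\nu(\dd z_r),
\end{split}
\end{equation}
since $\tm_0,N_1,\ldots,N_r$ are independent and each $N_k$ has mean measure $\nu$.

\medskip\noindent\textit{Step 3: conditioning.}
By the definitions of $g$ and $Q_{\bp,\by}$, equation \eqref{eq:decoupled} says that
\begin{equation}\label{eq:joint}
\mathbb{P}(\bp_n=\bp,\ \mathbf{Y}\in\dd\by,\ \tm_t\in\dd\mu)
=w(\mu(\X))\,Q_{\bp,\by}(\dd\mu)\,\eta^{\otimes r}(\dd\by).
\end{equation}
Integrating out $\mu$ shows that $D(\bp,\by)=\int w(\mu(\X))\,Q_{\bp,\by}(\dd\mu)$ is the density of $(\bp_n,\mathbf{Y})$. So $0<D(\bp_n,\mathbf{Y})<\infty$ almost surely. Dividing by $D$ identifies the conditional law of $\tm_t$ as the tilt of $Q_{\bp_n,\mathbf{Y}}$ by $w$, and $w(t)$ is a constant multiple of $h'(t)\,t^{-(n+q)}$. The identity for $\tG_t^{(\Xn)}$ holds because $\tG_t$ is the image of $\tm_t$ under $\mu\mapsto\mu/\mu(\X)$.

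Finally, $D>0$ forces each $\tau_{n_k,Y_k}(0)$ to be positive. When these numbers are also finite, dividing \eqref{eq:Q} by their product gives the law $\mathcal{P}_{\tm}^{(\Xn)}$ of statements 2--4. A constant factor does not change a tilt, so statement 1 follows. \qed

\subsection{Proof of Proposition \ref{prop:a}}\label{app:prop}

Give each point $(x,s)$ of $N$, independently, the colour $0$ with probability $\e^{-as}$ and the colour $1$ otherwise. Let $H$ be the event that no point has colour $1$. Then $\mathbb{P}(H\mid N)=\e^{-aT}$. By the colouring property, $H$ has probability $\e^{-\psi(a)}$ and is independent of the points of colour $0$. These points generate a copy of $\tm^{[a]}$, which equals $\tm$ on $H$. So, for measurable $f\geq0$,
\[
E\bigl[\e^{-aT}f(\tm)\bigr]=E\bigl[f(\tm);H\bigr]=\e^{-\psi(a)}E\bigl[f(\tm^{[a]})\bigr].
\]
Multiplying $Q_{\bp_n,\mathbf{Y}}(\dd\mu)$ by $\e^{-a\mu(\X)}$ inserts the factor $\e^{-aT}\prod_k\e^{-as_k}$ into \eqref{eq:Q}. Apply the last display to $\e^{-aT}$, and normalize each measure $s^{n_k}\e^{-as}\rho_{Y_k}(\dd s)$ by its mass $\tau_{n_k,Y_k}(a)$. This mass is finite because $a>0$, and positive because $D(\bp_n,\mathbf{Y})>0$. This gives \eqref{eq:exp}, and the second assertion follows from Theorem \ref{thm:main}. \qed

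\subsection{Proof of Theorem \ref{thm:aug}}\label{app:aug}

Multiply the posterior law in Theorem \ref{thm:main} by the conditional density of $U_n$, which is $u^{n+q-1}\mu(\X)^{n+q}\e^{-u\mu(\X)}/\Gamma(n+q)$. The powers of $\mu(\X)$ cancel. Given $\Xn$, the law of $(U_n,\tm_t)$ is therefore proportional to $u^{n+q-1}\e^{-(\gamma+u)\mu(\X)}Q_{\bp_n,\mathbf{Y}}(\dd\mu)\,\dd u$. By \eqref{eq:exp}, this equals
\[
u^{n+q-1}\e^{-\psi(\gamma+u)}\Bigl(\prod_{k=1}^r\tau_{n_k,Y_k}(\gamma+u)\Bigr)\,
\mathcal{P}_{\gamma+u}^{(\Xn)}(\dd\mu)\,\dd u .
\]
Since $\mathcal{P}_{\gamma+u}^{(\Xn)}$ is a probability measure for each $u>0$, both statements follow. \qed

\end{document}
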